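# Note: A Short Proof That Equivalence-Query Algorithms Convert to PAC Algorithms with Leading Constant One

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gavaldà showed that an algorithm that learns with $Q$ Equivalence queries can be converted, without knowing $Q$, into a PAC algorithm with expected sample size $\frac{Q}{\epsilon}+O(\frac{Q^{2/3}}{\epsilon}\log\frac{Q}{\delta})$. We give a short, self-contained proof of this theorem. It uses a different conversion, which stores its examples and reuses them. The sample size is at most $\lceil\frac1\epsilon(\sqrt Q+\sqrt{\ln(Q(Q+1)/\delta)})^2\rceil$ on every run, which is below Gavaldà's explicit bound for all values of the parameters.

## 1 Introduction

Angluin [Ang87] turned Equivalence-query algorithms into PAC algorithms by checking each queried hypothesis on a fresh sample. For an algorithm making $Q$ queries, Littlestone [Lit89] brought the main term of the sample size down to $4Q/\epsilon$. Schuurmans and Greiner [SG95] reached $(1+\gamma)Q/\epsilon$ in expectation, for any fixed $\gamma>0$. By letting $\gamma$ shrink during the run, Gavaldà [Gav08] obtained a conversion that does not need to know $Q$ and has expected sample size at most

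$$\frac{Q}{\epsilon}+7\,\frac{Q^{2/3}}{\epsilon}\Big(\ln\frac{Q(Q+1)}{\delta}+2\Big). \tag{1}$$

His conversion runs one sequential probability ratio test per hypothesis. Its analysis quotes the error probability and expected duration of that test, adds up the waiting times between counterexamples, and estimates the resulting expressions.

Here we prove the existence of such a conversion without sequential tests, waiting times or concentration inequalities. We keep a single growing sample and answer each query with the first example in it that the hypothesis gets wrong. The sample size can then be read off the algorithm. Correctness is proved by hiding each example independently with a fixed probability and estimating the probability of one event in two ways.

Several of the ideas come from work on sample compression. Floyd and Warmuth [FW95] compress a sample by feeding a mistake-bounded learner its errors in a fixed order. Such schemes are *stable*: deleting unused examples does not change the output. Zhivotovskiy [Zhi17] and Hanneke and Kontorovich [HK21] use stability for online-to-batch conversion. The argument closest to ours is that of Bousquet, Hanneke, Moran and Zhivotovskiy [BHMZ20], who treat the deleted examples as a test set. They take a union bound over a fixed family of test sets and get leading constant $2\ln 4$. We use one random test set instead, in the manner of Clarkson and Shor [CS89].

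For permutation-invariant stable compression of a sample of fixed size, Campi and Garatti [CG23] proved a bound with leading constant 1 and essentially the same form as ours. Paccagnan and Tirlea [PT26] replaced the duality argument in that proof by counting, and Berger [Ber25] gave an elementary proof of a related bound. These arguments lead to expressions in binomial coefficients, which must then be estimated. Growing the sample along with the complexity of the solution appears in [GCC23]. The contribution of this note is thus the short route to Gavaldà's theorem, more than the form of the bound. The proofs below use none of these results.

## 2 The Algorithm

Fix $\epsilon,\delta\in(0,1)$ and a target $c$. The examples $x_1,x_2,\dots$ are drawn independently from an unknown distribution and come labelled by $c$. Write $error(h)=\Pr[h(x)\ne c(x)]$, and call $h$ *bad* if $error(h)\ge\epsilon$. As usual, all events considered are assumed measurable.

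A *strategy* $A$ proposes a hypothesis $h_1$ and, each time it is given a counterexample to its current hypothesis $h_i$, proposes another one, $h_{i+1}$. It *learns with at most $Q$ queries* if one of $h_1,\dots,h_Q$ equals $c$, whichever counterexamples it is given. We take $A$ to be deterministic. For a randomized strategy, condition on its coin tosses.

Define the increasing sequences

$$L_i=\ln\frac{i(i+1)}{\delta},\qquad m_i=\Big\lceil\frac{(\sqrt i+\sqrt{L_i})^2}{\epsilon}\Big\rceil .$$

The conversion, called `R`, is shown in Figure 1. It treats $A$ as a black box, is not told $Q$, and can only output a hypothesis proposed by $A$.

```
Algorithm R(ε, δ)

start with an empty list, and get h_1 from A;
for round i = 1, 2, ... do
    draw examples and append them to the list,
        until m_i have been drawn since the start;
    if h_i is correct on every example in the list
        then output h_i and stop;
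    remove from the list the first example that h_i gets wrong;
    give it to A as a counterexample, and get h_{i+1}
```

Figure 1: Algorithm `R`

The following three theorems correspond to those with the same numbers in [Gav08], where the number of examples drawn is called the running time.

**Theorem 1 (Correctness)** *For every strategy $A$, algorithm* `R` *outputs a bad hypothesis with probability less than $\delta$.*

The completeness assumption in [Gav08] refers to the *one-pass run* of $A$, in which each example is read once and is given to $A$ if the current hypothesis gets it wrong. That assumption also suffices for `R`.

**Theorem 2 (Completeness)** *Suppose that, with probability 1, one of the first $Q$ hypotheses in the one-pass run of $A$ has error 0. Then, with probability 1,* `R` *stops within $Q$ rounds, having drawn at most $m_Q$ examples.*

**Theorem 3 (Sample size)** *If $A$ learns with at most $Q$ queries, then* `R` *always stops, and the number of examples it draws is at most*

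$$m_Q\;\le\;\frac Q\epsilon+2\,\frac{\sqrt Q}{\epsilon}\Big(\ln\frac{Q(Q+1)}{\delta}+1\Big).$$

*In particular, its expected sample size is at most (1).*

## 3 Proof of Theorem 1

Let $B_i$ be the event that `R` stops in round $i$ with a bad output. The following lemma is proved at the end of the section.

**Lemma 1** *For every $i\ge1$ and $q\in(0,1)$,*

$$(1-q)^{i-1}\,\Pr[B_i]\;\le\;(1-q\epsilon)^{m_i}.$$

Take $q=\sqrt{L_i}/(\sqrt i+\sqrt{L_i})$, so that $1/(1-q)=1+\sqrt{L_i/i}$ and $q\epsilon m_i\ge\sqrt{iL_i}+L_i$. Using $1+z\le e^z$ twice,

$$\Pr[B_i]\;\le\;\exp\Big((i-1)\sqrt{L_i/i}-\sqrt{iL_i}-L_i\Big)\;<\;e^{-L_i}\;=\;\frac{\delta}{i(i+1)}.$$

As in [Gav08], these bounds add up to $\delta$ over $i\ge1$, and the theorem follows.

**Proof of Lemma 1.** Declare each of the positions $1,\dots,m_i$ *hidden* with probability $q$, independently of one another and of the examples. Let $N$ be the number of hidden positions. Run `R` a second time on the same examples, for at most $i$ rounds, with one change: an example in a hidden position counts as drawn but is not appended to the list. Let $F$ be the event that this second run outputs a bad hypothesis that is correct on all $N$ hidden examples. We bound $\Pr[F]$ from both sides.

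First fix the hidden positions and the examples in the other positions. This determines the second run, while the hidden examples are still independent draws from the distribution. A bad output is correct on all of them with probability at most $(1-\epsilon)^N$. Hence

$$\Pr[F]\;\le\;E\big[(1-\epsilon)^N\big]\;=\;\big(1-q+q(1-\epsilon)\big)^{m_i}\;=\;(1-q\epsilon)^{m_i}.$$

Now fix instead examples $x_1,\dots,x_{m_i}$ for which $B_i$ occurs. The original run takes its counterexamples from $i-1$ positions, and with probability $(1-q)^{i-1}$ none of these is hidden. In that case the second run picks the same counterexample in each round before the $i$th, because the first misclassified example in a list is still the first after other entries are erased. So it reaches the same bad hypothesis $h_i$. This hypothesis is correct on all the examples outside those $i-1$ positions, hidden or not. Therefore the second run outputs it, and $F$ occurs. Hence

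$$\Pr[F]\;\ge\;(1-q)^{i-1}\,\Pr[B_i].$$

∎ (Lemma 1)

## 4 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Call a $Q$-tuple of examples a *chain* if, when they are given to $A$ in order, each is a counterexample to the hypothesis current at that moment. In the one-pass run each example is independent of the hypothesis tested on it, so a hypothesis with error 0 almost surely receives no counterexample. By the assumption, then, $(x_1,\dots,x_Q)$ is a chain with probability 0. The same holds for the examples at any $Q$ distinct positions, taken in any order, since they have the same joint distribution. But `R` gets past round $Q$ only by finding a chain among the finitely many such tuples in $x_1,\dots,x_{m_Q}$. ∎ (Theorem 2)

**Proof of Theorem 3.** Every example that `R` gives to $A$ is a valid counterexample. So, unless it has stopped earlier, `R` reaches $h_i=c$ in some round $i\le Q$ and stops there, having drawn $m_i\le m_Q$ examples. Since $\epsilon<1$ and $2\sqrt{L_Q}\le L_Q+1$,

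$$\epsilon\, m_Q\;\le\;Q+2\sqrt{QL_Q}+L_Q+1\;\le\;Q+(\sqrt Q+1)(L_Q+1)\;\le\;Q+2\sqrt Q\,(L_Q+1).$$

The right-hand side is less than $Q+7Q^{2/3}(L_Q+2)$, which is $\epsilon$ times (1). ∎ (Theorem 3)

## 5 Final Remarks

If $A$ is known in advance to learn with at most $Q$ queries, the sum over rounds can be avoided. Put $L=\ln(1/\delta)$ and replace every $m_i$ by $m=\lceil(\sqrt Q+\sqrt L)^2/\epsilon\rceil$. Let $B$ be the event of a bad output in any round. At most $Q-1$ counterexamples are used, so the proof of Lemma 1 gives $(1-q)^{Q-1}\Pr[B]\le(1-q\epsilon)^m$. Taking $q=\sqrt L/(\sqrt Q+\sqrt L)$ yields $\Pr[B]<\delta$.

Our theorems concern `R`, and are not a new analysis of the procedure in [Gav08]. Both evaluate at most $Q$ hypotheses on each example, but they use memory differently: `R` keeps the sample and one hypothesis, while Gavaldà's procedure keeps up to $Q$ hypotheses and no sample. Also, as noted in the closing remarks of [Gav08], sequential tests can accept a hypothesis of small positive error from a strategy that never becomes exact. Theorem 1 still applies to such strategies, but we do not claim that `R` stops on them.

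## References

[Ang87] Dana Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1987.

[Ber25] Guillaume O. Berger. Improved compression bounds for scenario decision making. arXiv:2501.08884, 2025.

[BHMZ20] Olivier Bousquet, Steve Hanneke, Shay Moran, and Nikita Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *COLT*, 2020.

[CG23] Marco C. Campi and Simone Garatti. Compression, generalization and learning. *Journal of Machine Learning Research*, 24, 2023.

[CS89] Kenneth L. Clarkson and Peter W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4:387–421, 1989.

[FW95] Sally Floyd and Manfred Warmuth. Sample compression, learnability, and the Vapnik-Chervonenkis dimension. *Machine Learning*, 21(3):269–304, 1995.

[Gav08] Ricard Gavaldà. Note: More efficient conversion of Equivalence-query algorithms to PAC algorithms. Universitat Politècnica de Catalunya, May 2008.

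[GCC23] Simone Garatti, Algo Carè, and Marco C. Campi. Complexity is an effective observable to tune early stopping in scenario optimization. *IEEE Transactions on Automatic Control*, 68(2), 2023.

[HK21] Steve Hanneke and Aryeh Kontorovich. Stable sample compression schemes: New applications and an optimal SVM margin bound. In *ALT*, 2021.

[Lit89] Nick Littlestone. From on-line to batch learning. In *COLT*, pages 269–284, 1989.

[PT26] Dario Paccagnan and Marius Tirlea. Preferent compression bounds are tight. arXiv:2609.36030, 2026.

[SG95] Dale Schuurmans and Russell Greiner. Practical PAC learning. In *IJCAI*, pages 1169–1177, 1995.

[Zhi17] Nikita Zhivotovskiy. Optimal learning via local entropies and sample compression. In *COLT*, 2017.
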